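# THE PRICE OF STABILITY: SHARP BIAS–RECOVERY TRADEOFFS FOR MEMORYLESS STOCHASTIC-GRADIENT SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stabilizing a stochastic-gradient sampler against superlinear drift usually biases it. We determine how much of this bias is unavoidable. We consider time-homogeneous samplers that keep no memory of past data, in fixed dimension. Bias is the worst total variation error over a dissipative class of oracles whose sample gradients are $O(\|x\|^{q-1})$ and may point outward.

For fixed or Poisson-like batches of size $m$, the usual Lyapunov inequality with rate $\lambda$ forces a bias of at least $e^{-Cm/\lambda}$. A Poisson-batch sampler attains $e^{-cm/\lambda}$ when $\lambda$ is small and $m$ exceeds a constant. With such batches of constant size and bias $\varepsilon$, the optimal worst-case cost of recovery from within radius $\rho$ is $\Theta(\min\{\rho^q,\log(1/\varepsilon)\})$ samples.

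For exact samplers whose cost per step has all exponential moments, we also find the leading constant in the optimal cost of recovery from a given distant unit ball. The moment condition is sharp: if only one exponential moment is required, an exact sampler recovers from every state at bounded expected cost. The lower bounds need no reversibility. They follow by analytically continuing the invariance equation to oracles that have no Gibbs law.

## 1 INTRODUCTION

Explicit Langevin schemes can diverge when the drift is superlinear (Hutzenthaler et al., 2011). Taming repairs this by shrinking large updates (Brosse et al., 2019; Lovas et al., 2023). The usual certificate of success is a Lyapunov inequality for the transition kernel $R$ at step size $\lambda$:

$$RV\le(1-c_1\lambda)V+C_1\lambda,\qquad V(x)=1+\|x\|^2. \tag{1}$$

Anonymous (2026) prove (1) for the localized taming scheme RELTA and show that its stabilizer leaves the leading $O(\lambda)$ bias coefficient unchanged. They also report a recurring conflict among competing samplers: the most accurate configurations fail to return from the tails, and enforcing recovery costs accuracy. Their premise is that stabilization has a price. Their theory concerns one family of denominators, so it leaves open whether a better design could avoid that price altogether.

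We answer this question for memoryless samplers, which may use fresh data in any way but carry only their position from step to step. The dimension is fixed, sample gradients obey a polynomial envelope of degree $q-1$, and the mean drift is dissipative. Bias is the worst total variation error over this class, which we assume admits outward-pointing samples.

- **Stability has a price.** With fixed or Poisson-like batches of size $m$, inequality (1) forces bias at least $e^{-Cm/\lambda}$. The order of the exponent is attained for small $\lambda$ and $m$ above a constant (Theorem 2).
- **Accuracy slows recovery.** For such batches of constant size and bias $\varepsilon$, the optimal worst-case cost of returning from within radius $\rho$ is of order $\min\{\rho^q,\log(1/\varepsilon)\}$ (Theorem 3).
- **The cost at zero bias has an exact constant.** If the cost per step has all exponential moments, the optimal recovery cost from a distant unit ball is given to leading order by a Kullback–Leibler variational formula (Theorem 4).
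- **The threshold is sharp.** If the cost per step may have an exponential tail, zero bias and bounded expected recovery cost are compatible (Theorem 5).

These lower bounds do not come from uncertainty about where to go. Every admissible target is concentrated near the same known ball, and the sampler could jump there without looking at any data. However, an accurate chain must replenish the mass that it removes from the tail, at a rate that depends exponentially on the unknown potential. A step that reads $k$ samples has transition probabilities that are polynomials of degree $k$ in the data law. We show that such a step, if accurate for confining potentials, is forced to respect repelling potentials as well. It must therefore collect evidence against those potentials before moving inward, even though they are excluded in advance.

## 2 RELATED WORK

**Stabilization and finite-step bias.** Zhou and Chen (2026) prove first-order Wasserstein bias for RELTA, and Lytras et al. (2025) obtain relative entropy bounds for a tamed exact-gradient scheme. Ye et al. (2026) reach second order with stochastic gradients by correcting for their noise. These results analyze particular schemes. We optimize over all memoryless samplers that satisfy (1) with a given batch size.

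**Lower bounds for sampling.** Chatterji et al. (2022), Chen et al. (2026), and Ou and Wang (2026) bound the number of stochastic gradients needed for one accurate sample. Johndrow et al. (2020) relate the cost of subsampling to spectral gaps. The closest result is that of Zhang et al. (2020), who bound the batch size of exact minibatch Metropolis–Hastings methods that retain a fixed fraction of the full-data gap. These arguments compare admissible targets that are hard to distinguish. In our problem all admissible targets agree that the initial state is in the tail, so the comparison must leave the admissible class. We know of no earlier lower bound of this kind for stability or recovery.

**Exact subsampling and Bernoulli factories.** Exact subsampling algorithms are well known (Bierkens et al., 2019; Zhang and De Sa, 2019; Zhang et al., 2020). Our constructions use the Poisson estimator (Beskos et al., 2006) and an asymmetric form of Poisson minibatching. Nacu and Peres (2005) connected fast simulation with analyticity, and Theorem 5 uses their factory. Our sequential change of measure follows the bandit literature (Kaufmann et al., 2016), and the duality in Theorem 4 is of the type used by Honda and Takemura (2010). Representing a finite exchangeable law as a signed mixture of product laws is also classical (Kerns and Székely, 2006). The new step is Lemma 2, which uses a complex mixture to transfer approximate invariance to a repelling potential.

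## 3 STABILITY AS A CONSTRAINT ON DATA ACCESS

### 3.1 ORACLES

Let $u(x,z)$ be a jointly measurable loss on $\mathbb R^d\times\mathcal Z$. We take it to be $C^1$ in $x$, with $u(0,z)=0$, and absorb the inverse temperature into it. For a data law $\nu$, set

$$H=\nabla_xu,\qquad U_\nu(x)=\int u(x,z)\,\nu(dz),\qquad \pi_\nu(dx)\propto e^{-U_\nu(x)}dx,$$

where $\pi_\nu$ is defined whenever $e^{-U_\nu}$ is integrable.

**Assumption A1 (envelope).** For some $q\ge2$ and $G>0$, we have $\|H(x,z)\|\le G(1+\|x\|)^{q-1}$ for all $x,z$.

Fix $c_I,C_I>0$. The admissible class $\mathcal N$ consists of the laws satisfying

$$\langle x,\nabla U_\nu(x)\rangle\ge c_I\|x\|^q-C_I\qquad\text{for all }x. \tag{2}$$

No convexity is required.

**Assumption A2 (interior instance).** The law $\nu$ on which stability or recovery is tested satisfies (2) with $c_I+\delta_0$ and $C_I-\delta_0$ in place of $c_I$ and $C_I$, for some $\delta_0>0$.

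**Assumption A3 (outward samples are possible).** There are a law $\nu^-$ on $\mathcal Z$ and $c_->0$ such that $U_{\nu^-}(x)\le-c_-\|x\|^q$ for all large $\|x\|$.

Assumption A3 concerns the class over which accuracy is promised. The tested law $\nu$ need never produce an outward gradient; see Section 5.

### 3.2 SAMPLERS

A *sampler* is a time-homogeneous randomized rule. Given the current state, it reads $K\ge1$ fresh independent samples from the data law and returns the next state. The number $K$ is an almost surely finite stopping time. The rule may evaluate the sampled losses and their derivatives anywhere. The same rule is used for every data law $\zeta$, and $R_\zeta$ denotes its kernel. Its *bias* is

$$\sup_{\zeta\in\mathcal N}\ \inf\{\|\mu-\pi_\zeta\|_{\rm TV}:\mu\text{ is an invariant law of }R_\zeta\},$$

with $\inf\emptyset=1$. It is *exact* if $\pi_\zeta R_\zeta=\pi_\zeta$ for all $\zeta\in\mathcal N$.

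A sampler has *batch scale* $m$ if, from every state and for every law in $\mathcal N$,

$$\mathbb E s^K\le e^{m(s-1)},\qquad s\ge1. \tag{3}$$

This covers every rule with $K\le m$, as well as $K=1+\mathrm{Poisson}(m-1)$. More generally, a sampler is *light* if $\sup_{\zeta\in\mathcal N}\mathbb E_{\pi_\zeta,\zeta}\,s^K<\infty$ for every $s\ge1$. The subscripts give the initial law and the data law.

### 3.3 RECOVERY

Let $N_A$ be the number of samples read until the chain first lies in $A$. Define the typical ball by

$$\mathcal C=\{\|x\|^q\le t_0\},\qquad t_0=\max\{3,\ 1+2(C_I+d)/c_I,\ 4q/c_I\}.$$

The recovery cost from within radius $\rho$ is

$$T(\rho)=\sup_{\|x\|\le\rho}\mathbb E_{x,\nu}N_{\mathcal C}.$$

## 4 THEORY

One inequality underlies all the lower bounds. Proofs are in Appendix A.

Fix laws $\nu,\nu'$ and $\tau\in(0,1]$, and put $\nu_\theta=(1-\theta)\nu+\theta\nu'$. Suppose that

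$$M=\sup_{0\le\theta\le\tau}\int e^{-U_{\nu_\theta}}dx<\infty.$$

The function $e^{-U_{\nu'}}$ need not be integrable. For a given sampler, define

$$\varepsilon_k=\sup_{0\le\theta\le\tau}\Big\{\|\pi_{\nu_\theta}R_{\nu_\theta}-\pi_{\nu_\theta}\|_{\rm TV}+\mathbb P_{\pi_{\nu_\theta},\nu_\theta}(K>k)\Big\}.$$

Let $A,B$ be disjoint Borel sets with finite positive volumes $|A|,|B|$. Suppose $|u|\le L$ on $(A\cup B)\times\mathcal Z$, and set

$$\Gamma=\inf_AU_{\nu'}-\sup_BU_{\nu'}.$$

**Theorem 1 (Speed limit).** *Assume A1 and the setting above. For each $\eta\in(0,1]$ there is $C_0$, depending only on $\tau$ and $\eta$, with the following property. Suppose $\varepsilon_k\le e^{-C_0k}$ for some integer $k\ge\max\{L,1\}$. Run the sampler on data from $\nu$, starting uniformly on $B$. Then, for every integer $1\le n\le k$,*

$$\mathrm{KL}(\nu\|\nu')\,\mathbb E\min\{N_A,n\}+\log2\ \ge\ \mathbb P(N_A\le n)\left(\Gamma-\eta L-\log\frac{n^2(|A|+Me^{-k})}{|B|}\right). \tag{4}$$

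The theorem also holds for samplers with an auxiliary variable $v$, such as momentum. The intended joint law must be $\pi_\zeta(dx)\gamma(x,dv)$ with $\gamma$ independent of $\zeta$. The error $\varepsilon_k$ is then measured on this joint law, and $v$ is initialized from $\gamma$.

In the following results, constants depend on the dimension and on the quantities in the assumptions. They never depend on the sampler or on $m,\lambda,\rho,\varepsilon$.

**Theorem 2 (The price of stability).** *Assume A1–A3.*

*(a) Given $c_1\in(0,1]$ and $C_1>0$, there is $C$ such that the following holds for all $\lambda\in(0,1]$ and $m\ge1$. Every sampler of batch scale $m$ whose kernel $R_\nu$ satisfies (1) has bias at least $e^{-Cm/\lambda}$.*

*(b) There are $c_1,C_1,c,m_0,\lambda_0>0$ such that the following holds for all $m\ge m_0$ and $\lambda\in(0,\lambda_0]$. Some sampler of batch scale $m$ has bias at most $e^{-cm/\lambda}$ and, for every law in $\mathcal N$, satisfies (1) and has a unique invariant law. It evaluates one gradient per sample and no loss values.*

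Part (a) uses stability on a single instance. Its proof uses accuracy only on a fixed short segment from $\nu$ toward $\nu^-$. The bound therefore holds even if the sampler knows the entire problem except for one scalar.

**Theorem 3 (Bias–recovery tradeoff).** *Assume A1–A3. There are $c,C,m_0,\rho_0,\varepsilon_0>0$ such that, whenever $\rho\ge\rho_0$, $0\le\varepsilon\le\varepsilon_0$, and $m_0\le m\le c\log(1/\varepsilon)$,*

$$c\min\{\rho^q,\log(1/\varepsilon)\}\ \le\ \inf T(\rho)\ \le\ C\min\{\rho^q,\log(1/\varepsilon)\}.$$

*The infimum is over samplers of batch scale $m<\infty$ and bias at most $\varepsilon$, and $\log(1/0)=\infty$.*

Thus an exact sampler of finite batch scale pays in proportion to the initial energy. By contrast, a sampler satisfying (1) returns to a bounded set in $O(\lambda^{-1}\log\rho)$ steps.

To state the leading constant in the exact case, define

$$T^*(x)=\sup_{\nu':\,U_{\nu'}(x)<0}\frac{-U_{\nu'}(x)}{\mathrm{KL}(\nu\|\nu')},\qquad\sup\emptyset=0. \tag{5}$$

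For large $\|x\|$, every law in this supremum lies outside $\mathcal N$.

**Theorem 4 (Exact recovery cost).** *Assume A1–A2. Let $\mathsf T(x)$ be the infimum of $\mathbb E_\nu N_{\mathcal C}$ over exact light samplers started uniformly on the unit ball centered at $x$. Then*

$$\mathsf T(x)=T^*(x)+o(\|x\|^q)\qquad\text{as }\|x\|\to\infty.$$

*If A3 also holds, then $T^*(x)\asymp\|x\|^q$ and $\mathsf T(x)/T^*(x)\to1$.*

The sampler that attains the upper bound uses sampled loss differences and is tuned to $x$ and $\nu$. It is nevertheless exact, with a unique invariant law, throughout $\mathcal N$.

**Theorem 5 (Exponential cost tails remove the obstruction).** *Assume A1. There are an exact sampler using only gradients and constants $c,C>0$ such that, for all states $x$, laws $\zeta\in\mathcal N$, and $k\ge1$,*

$$\mathbb E_{x,\zeta}N_{\mathcal C}\le C,\qquad\mathbb P_{x,\zeta}(K>k)\le Ce^{-ck}.$$

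*Each $R_\zeta$ has a unique invariant law.*

Hence, under A3, "all exponential moments" in the definition of a light sampler cannot be replaced by "some exponential moment" in Theorem 4.

## 5 EXAMPLES

**Occasional sign errors.** Take any oracle satisfying A1–A2, such as the quartic finite-sum benchmark of Anonymous (2026) with $q=4$. Enlarge $\mathcal Z$ by a sign that multiplies the loss. Then A3 holds. The segment used in Theorems 2 and 3 consists of the original oracle with its sign reversed with a small probability $\theta$. Its targets are the tempered laws proportional to $e^{-(1-2\theta)U_\nu}$.

For $q=2r+2>2$, these oracles satisfy the relative-growth condition used for RELTA, since $\mathbb E\|H\|^2\le C\langle x,\mathbb EH\rangle\|x\|^{2r}$ outside a ball. No denominator, clipping rule, or projection of batch scale $m$ can both satisfy (1) and beat $e^{-Cm/\lambda}$ on this family.

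**An explicit constant.** Let $u(x,z)=z\|x\|^q$, where $z=\pm1$ and $\nu(\{1\})=p>1/2$. Choose $\mathcal N$ so that A2 holds. Writing $\mathrm{kl}$ for the Bernoulli divergence, we get

$$T^*(x)=\|x\|^q\sup_{0<s<1/2}\frac{1-2s}{\mathrm{kl}(p,s)}.$$

At $p=1$ the coefficient is about $0.373$. Every observed gradient is then exact, and the whole cost comes from having to remain valid for nearby noisy oracles.

**Wasserstein error.** Suppose each step ends by adding independent $N(0,2\lambda I)$ noise, with $\lambda\le1$. The density of any invariant law $\mu$, and that of $\pi_\zeta$, then have gradients of $L^1$ norm at most $C\lambda^{-1/2}$. Convolving both with a Gaussian of width $s$ gives the standard interpolation bound

$$\|\mu-\pi_\zeta\|_{\rm TV}\le Cs\lambda^{-1/2}+CW_1(\mu,\pi_\zeta)/s.$$

Optimizing in $s$ gives $W_1(\mu,\pi_\zeta)\ge c\sqrt\lambda\,\|\mu-\pi_\zeta\|_{\rm TV}^2$. For these samplers, Theorem 2(a) also holds in $W_1$.

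**Large data sets.** Theorem 1 does not require A3, so it also applies to losses bounded below. Assume A1–A2, replace $u$ by $\beta u$, and keep the set of laws $\mathcal N$ fixed. Fix disjoint bounded sets $A,B$ of positive volume and a law $\nu'\ne\nu$, and compute $\Gamma$ from $u$. Inequality (13) below, with $n=\lceil\beta^2\rceil$ and Markov's inequality, shows that any family of exact light samplers started uniformly on $B$ satisfies

$$\liminf_{\beta\to\infty}\frac{\mathbb EN_A}{\beta}\ge\frac{\Gamma}{\mathrm{KL}(\nu\|\nu')}.$$

When $\beta$ is the number of observations, this bounds the burn-in from below in data passes.

## 6 DISCUSSION AND CONCLUSION

Under A1–A3, a memoryless sampler with fixed or Poisson-like batches cannot be both exact and stable in the sense of (1). The unavoidable bias is exponentially small in $m/\lambda$, the number of samples read per unit of Langevin time. The polynomial biases of current tamed schemes are therefore not forced by stability.

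Our constructions establish sharpness. They are not Langevin discretizations, and their dependence on dimension is not optimized. The lower bounds do not cover methods that retain data-dependent memory, such as adaptive preconditioners, or that use a separate burn-in rule. The best constant in the exponent of Theorem 2 remains open. So does the question of whether a single light sampler attains (5) for all starting points at once.

## A THEORY DETAILS AND PROOFS

### A.1 ASSUMPTIONS AND NOTATION

Total variation is the supremum over test functions with values in $[0,1]$. Positive constants $c,C$ may change from line to line.

Integrating A1 and (2) along rays gives $|u(x,z)|\le G(1+\|x\|)^q$ and $U_\zeta(x)\ge c\|x\|^q-C$ for $\zeta\in\mathcal N$. Hence, uniformly over $\mathcal N$,

$$c\le\int e^{-U_\zeta}dx\le C,\qquad\pi_\zeta(\|x\|^q>t)\le Ce^{-ct}. \tag{6}$$

For any $\nu'$,

$$|\langle x,\nabla U_{\nu'}-\nabla U_\nu\rangle|\le2^qG(1+\|x\|^q).$$

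Under A2 we therefore take $\tau=\min\{1,\delta_0/(2^qG)\}$. Then $\nu_\theta\in\mathcal N$ for every $\nu'$ and every $\theta\in[0,\tau]$, and $M\le C$.

If $\mu R=\mu$, then $\|\pi R-\pi\|_{\rm TV}\le2\|\mu-\pi\|_{\rm TV}$. Condition (3) gives $\mathbb EK\le m$. With $s=k/m$, it also gives $\mathbb P(K>k)\le(em/k)^k$ for $k\ge m$. A sampler with batch scale $m$ and bias at most $\varepsilon$ thus satisfies

$$\varepsilon_k\le2\varepsilon+(em/k)^k,\qquad k\ge m. \tag{7}$$

### A.2 THE SPEED LIMIT

For integers $i,j\ge1$, define the strictly positive function

$$g_{i,j}(t)=\int_{\max\{t,0\}}^\infty\frac{(s-t)^{i-1}}{(i-1)!}\,\frac{s^{j-1}e^{-s}}{(j-1)!}\,ds,\qquad t\in\mathbb R.$$

For $\sigma\in\{0,1\}^k$, let $|\sigma|$ be its number of ones.

**Lemma 1 (Positive weights).** *With $\theta=\tau/2+\mathrm iy$,*

$$g_{i,j}(t)=\frac1{2\pi}\int_{\mathbb R}e^{-\theta t}\theta^{-i}(1-\theta)^{-j}dy. \tag{8}$$

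*For integers $a>k\ge1$,*

$$\sum_{\sigma\in\{0,1\}^k}g_{a-|\sigma|,\,1+|\sigma|}=g_{a,k+1}. \tag{9}$$

*Moreover, $Q(t)=e^tg_{a,k+1}(t)$ satisfies $1\le Q(0)\le Q(t)\le Q(0)e^{kt/a}$ for $t\ge0$.*

*Proof.* Fubini's theorem gives $\int e^{\theta t}g_{i,j}(t)dt=\theta^{-i}(1-\theta)^{-j}$ for $0<\operatorname{Re}\theta<1$. This is integrable along vertical lines and $g_{i,j}$ is continuous, so Fourier inversion gives (8). Identity (9) follows from (8) and $\sum_\sigma\theta^{|\sigma|}(1-\theta)^{k-|\sigma|}=1$.

Let $S$ be a gamma variable with shape $a$ and rate one. For $t\ge0$, the definition gives $Q(t)=\mathbb E(S+t)^k/k!$. Thus $Q$ is increasing and $Q(0)=\binom{a+k-1}k\ge1$. Nondecreasing functions of $S$ are nonnegatively correlated, so

$$\mathbb E(S+t)^k\ge(a+t)\,\mathbb E(S+t)^{k-1}.$$

Hence $Q'/Q\le k/a$. □

Truncate the sampler so that it stays at its current state whenever it would request a $(k+1)$st sample. Let $R_\sigma$ be the truncated kernel when the $i$th sample has law $\nu$ if $\sigma_i=0$ and law $\nu'$ if $\sigma_i=1$. Under $\nu_\theta$, the truncated kernel is

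$$R^{(k)}_\theta=\sum_\sigma\theta^{|\sigma|}(1-\theta)^{k-|\sigma|}R_\sigma.$$

We use the same formula for complex $\theta$. Write $U=U_\nu$, $W=U_{\nu'}-U_\nu$, and $\widetilde W=W+2L$. For an integer $a>k$, define

$$\mu(dx)=e^{-U(x)}g_{a,k+1}(\widetilde W(x))\,dx,\qquad
\widetilde R(x,\cdot)=\sum_\sigma\frac{g_{a-|\sigma|,1+|\sigma|}(\widetilde W(x))}{g_{a,k+1}(\widetilde W(x))}\,R_\sigma(x,\cdot).$$

By (8), $g_{a,k+1}(t)\le Ce^{-\tau t/2}$, so $\mu$ is finite. By (9), $\widetilde R$ is a Markov kernel. It runs the truncated sampler after deciding at random, from the current state, which samples will come from $\nu'$.

**Lemma 2 (Transfer of invariance).** *Let $\alpha=\sinh(\pi/\tau)/\sinh(3\pi/\tau)$. If $\varepsilon_k\le1$, then for every measurable $f$ with values in $[0,1]$,*

$$|\mu(\widetilde Rf-f)|\le M\big[\,2(2/\tau)^a14^k\varepsilon_k^\alpha+3^k2^{-a}\big]. \tag{10}$$

*Proof.* Put

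$$\Phi(\theta)=\int e^{-U-\theta W}\big(R^{(k)}_\theta f-f\big)\,dx.$$

On the strip $0\le\operatorname{Re}\theta\le\tau$, the exponential is dominated by $e^{-U}+e^{-U-\tau W}$. Thus $\Phi$ is continuous on the strip and holomorphic inside it. Since $|R_\sigma f-f|\le1$,

$$|\Phi(\theta)|\le M(|\theta|+|1-\theta|)^k\le M(1+2|\operatorname{Im}\theta|)^k. \tag{11}$$

For real $\theta\in[0,\tau]$, the definition of $\varepsilon_k$ gives $|\Phi(\theta)|\le M\varepsilon_k$.

Consider the rectangle $\{s+\mathrm iy:0\le s\le\tau,\ 0\le y\le3\}$. There the subharmonic function $\log|\Phi/(M7^k)|$ is nonpositive, and on the base it is at most $\log\varepsilon_k$. The harmonic function

$$\omega(s,y)=\sin(\pi s/\tau)\,\frac{\sinh(\pi(3-y)/\tau)}{\sinh(3\pi/\tau)}$$

takes values in $[0,1]$ on the base and vanishes on the other three sides. The maximum principle gives $|\Phi|\le M7^k\varepsilon_k^{\omega}$; the case $\varepsilon_k=0$ follows by a limit. By conjugate symmetry,

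$$|\Phi(\tau/2+\mathrm iy)|\le M7^k\varepsilon_k^\alpha,\qquad|y|\le2. \tag{12}$$

Insert (8) into the definitions of $\mu$ and $\widetilde R$. Fubini's theorem gives

$$\mu(\widetilde Rf-f)=\frac1{2\pi}\int_{\mathbb R}e^{-2L\theta}\theta^{-a}(1-\theta)^{-k-1}\Phi(\theta)\,dy,\qquad\theta=\tau/2+\mathrm iy.$$

Here $|e^{-2L\theta}|\le1$. On $|y|\le2$, use (12), $|\theta|\ge\tau/2$, and $|1-\theta|\ge1/2$. This gives the first term of (10). On $|y|>2$, use (11) and $|\theta|,|1-\theta|\ge|y|$. The integrand is then at most $M3^k|y|^{-a-1}$, which gives the second term. □

*Proof of Theorem 1.* Choose

$$a=\lceil20k/\eta\rceil,\qquad C_0=\frac{16+(21/\eta)\log(2/\tau)}{\alpha}.$$

Each term in the bracket of (10) is then at most $e^{-12k}$. Apply (10) to $f=\widetilde R^i\mathbf 1_A$ and sum over $0\le i<j$ to obtain

$$\mu\widetilde R^j(A)\le\mu(A)+2jMe^{-12k}.$$

On $A\cup B$ we have $0\le\widetilde W\le4L$. There the density of $\mu$ is $e^{-U_{\nu'}-2L}Q(\widetilde W)$, and Lemma 1 gives $Q(0)\le Q(\widetilde W)\le Q(0)e^{\eta L}$. In particular, the uniform law on $B$ is dominated by

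$$\frac{\exp(2L+\sup_BU_{\nu'})}{Q(0)|B|}\,\mu.$$

Let $\widetilde{\mathbb P}$ be the law of the $\widetilde R$ process started uniformly on $B$. Since $Q(0)\ge1$, $\Gamma\le2L$, and $L\le k$,

$$\widetilde{\mathbb P}(X_j\in A)\le\frac{|A|e^{-\Gamma+\eta L}+2jMe^{3L-12k}}{|B|}\le e^{-\Gamma+\eta L}\,\frac{|A|+jMe^{-k}}{|B|}.$$

Every step reads at least one sample. The event $E=\{N_A\le n\}$ therefore satisfies

$$\widetilde{\mathbb P}(E)\le n^2e^{-\Gamma+\eta L}\,\frac{|A|+Me^{-k}}{|B|}.$$

It remains to compare $\widetilde{\mathbb P}$ with the true law $\mathbb P$. Because $n\le k$, truncation changes neither $E$ nor $N_A\wedge n$. Let $\mathcal F_i$ be generated by the initial state, the sampler's internal randomness, and the first $i$ samples. The labels $\sigma$ are not included. Then $N_A\wedge n$ is a stopping time, $E\in\mathcal F_{N_A\wedge n}$, and the two laws agree on $\mathcal F_0$.

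Given $\mathcal F_i$, the next sample has law $\nu$ under $\mathbb P$. Under $\widetilde{\mathbb P}$, its law is a convex combination of $\nu$ and $\nu'$. By convexity, the conditional divergence is at most $\mathrm{KL}(\nu\|\nu')$. The chain rule and data processing yield

$$\mathrm{KL}(\nu\|\nu')\,\mathbb E(N_A\wedge n)\ge\mathrm{kl}\big(\mathbb P(E),\widetilde{\mathbb P}(E)\big)\ge\mathbb P(E)\log\frac1{\widetilde{\mathbb P}(E)}-\log2.$$

This proves (4). With an auxiliary variable, replace $dx$ by $dx\,\gamma(x,dv)$ throughout. □

Under A2, an exact light sampler satisfies $\varepsilon_k\le e^{-C_0k}$ for all large $k$, whatever the value of $C_0$. Letting $k\to\infty$ and then $\eta\to0$ in (4) gives, for every $\nu'$ and $n\ge1$,

$$\mathrm{KL}(\nu\|\nu')\,\mathbb EN_A+\log2\ge\mathbb P(N_A\le n)\left(\Gamma-\log\frac{n^2|A|}{|B|}\right). \tag{13}$$

### A.3 LOWER BOUNDS FOR STABILITY AND RECOVERY

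**Lemma 3 (Cost of contraction).** *Assume A1–A3. There are $\chi\in(0,1/2)$ and $c_*,C_*,\rho_*>0$ such that the following holds for $\rho\ge\rho_*$. Put*

$$A_\rho=\{\|x\|\le\chi\rho\},\qquad B_\rho=\{\rho/2\le\|x\|\le\rho\}.$$

*Every sampler with batch scale $m$ and bias at most $e^{-C_*(\rho^q+m)}$, started uniformly on $B_\rho$, satisfies $\mathbb P_\nu(N_{A_\rho}\le c_*\rho^q)<1/2$.*

*Proof.* Set $\nu'=(1-\delta)\nu^-+\delta\nu$, so that $\mathrm{KL}(\nu\|\nu')\le\log(1/\delta)$. For a small fixed $\delta$, A1 and A3 give $c_2>0$ such that $U_{\nu'}\le-2c_2\rho^q$ on $B_\rho$ for large $\rho$. For a small fixed $\chi$, we also have $|U_{\nu'}|\le c_2\rho^q$ on $A_\rho$ for large $\rho$. Hence $\Gamma\ge c_2\rho^q$.

Take $L=G(1+\rho)^q$, and fix $\eta$ so that $\eta L\le c_2\rho^q/2$ for $\rho\ge1$. Let

$$k=\lceil\max\{L,\rho^q,e^{C_0+2}m\}\rceil.$$

If $C_*$ is large, (7) gives $\varepsilon_k\le e^{-C_0k}$. Apply (4) with $n=\lfloor c_*\rho^q\rfloor$, where $c_*\le1$. If the probability in the lemma were at least $1/2$, we would get

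$$c_*\rho^q\log(1/\delta)+\log2\ge c_2\rho^q/4-C\log\rho.$$

This is false when $c_*$ is small and $\rho_*$ is large. □

*Proof of Theorem 2(a).* Start uniformly on $B_\rho$, and let $j=\lceil(c_1\lambda)^{-1}\log(16/\chi^2)\rceil$. Iterating (1) gives

$$\mathbb EV(X_j)\le\chi^2(1+\rho^2)/16+C_1/c_1\le\chi^2\rho^2/4$$

once $\rho$ exceeds a constant. By Markov's inequality, $X_j\in A_\rho$ with probability at least $3/4$. Likewise, the first $j$ steps read at most $4mj$ samples with probability at least $3/4$. Thus $\mathbb P(N_{A_\rho}\le4mj)\ge1/2$.

Choose $\rho^q=C'm/\lambda$, with $C'$ so large that these estimates apply, $\rho\ge\rho_*$, and $c_*\rho^q\ge4mj$. The conclusion of Lemma 3 then fails. The bias must therefore exceed $e^{-C_*(\rho^q+m)}\ge e^{-Cm/\lambda}$. □

*Proof of the lower bound in Theorem 3.* Let $r^q=\min\{\rho^q,\log(1/\varepsilon)/(2C_*)\}$. Choose the constants of the theorem so that $m\le\log(1/\varepsilon)/(2C_*)$, $r\ge\rho_*$, and $\mathcal C\subset A_r$. Lemma 3 applies at radius $r$. Averaging over $B_r$ gives $T(\rho)\ge c_*r^q/2$. □

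### A.4 A MATCHING SAMPLER

Use coordinates $x=t^{1/q}v$ with $\|v\|=1$. For $\zeta\in\mathcal N$, the target is proportional to $e^{-\bar U(t,v)}dt\,dv$, where

$$\bar U(t,v)=U_\zeta(t^{1/q}v)-(d/q-1)\log t.$$

Fix $t_1\in[t_0+1,\infty]$. Join $(t,v)$ and $(t+1,v)$ by an *edge* whenever $t>t_0-1$ and $t+1\le t_1$.

To estimate the edge increment $\Delta=\bar U(t+1,v)-\bar U(t,v)$, draw $s$ uniformly from $[t,t+1]$ and set

$$Y=\frac{\langle s^{1/q}v,H(s^{1/q}v,Z)\rangle-d+q}{qs}.$$

Then $\mathbb EY=\Delta$. By (2) and the choice of $t_0$,

$$\Delta\ge\Delta_0:=c_I/(2q). \tag{14}$$

For a downward move, use $-Y$. For a move from $x$ to $y$ within $\mathcal C$, use $Y=\langle y-x,H(x+s(y-x),Z)\rangle$ with $s$ uniform on $[0,1]$. Its mean is $U_\zeta(y)-U_\zeta(x)$. By A1, all these estimators are bounded in absolute value by one constant $L_0>\Delta_0$.

Given such an estimator with mean $D$, draw $J\sim\mathrm{Poisson}(L_0)$ independent copies and accept the move with probability $\prod_{i\le J}(L_0-Y_i)/(2L_0)$. The overall acceptance probability is

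$$e^{-(L_0+D)/2}. \tag{15}$$

The *ladder sampler* acts as follows. If $t>t_1$, it moves to the origin. Otherwise it chooses, with probability $1/3$ each, the upward edge, the downward edge, or a uniform point of $\mathcal C$. The last proposal is available only from $\mathcal C$. An unavailable proposal leaves the state unchanged, and an available one is accepted as in (15). Each step reads one extra sample, so that $K\ge1$.

For $t_1<\infty$, the *slowed* version retains a proposal along the edge $(t,t+1)$, in either direction, with probability $(t+1)/t_1$. It retains a uniform proposal with probability $1/t_1$.

**Lemma 4 (Ladder sampler).** *Assume A1. Both versions have batch scale $m_0=L_0+1$. For each $\zeta\in\mathcal N$, their unique invariant law is $\pi_\zeta$ conditioned on $\{t\le t_1\}$. Their bias is at most $Ce^{-ct_1}$. Uniformly over $\mathcal N$ and $t_1$, the ladder sampler satisfies*

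$$\mathbb E_xN_{\mathcal C}\le C\min\{\|x\|^q,t_1\},$$

*and the slowed version satisfies (1) with $\lambda=1/t_1$.*

*Proof.* The batch bound follows from $se^{L_0(s-1)}\le e^{m_0(s-1)}$.

By (15), the probabilities of a move and its reverse have ratio $e^{-D}$. Edge proposals are symmetric for $dt\,dv$, and uniform proposals are symmetric for $dx$. Detailed balance therefore holds on $\{t\le t_1\}$, and symmetric slowing preserves it.

Every state can reach $\mathcal C$, where the kernel dominates a multiple of the uniform law on $\mathcal C$. The chain is thus irreducible and has only one invariant law. The bias bound follows from (6).

For $t_0<t\le t_1$, (14) and (15) bound the expected change of $t$ under the ladder sampler by

$$\tfrac13e^{-L_0/2}\big(e^{-\Delta_0/2}-e^{\Delta_0/2}\big)<0.$$

Optional stopping bounds the expected number of steps to $\mathcal C$ by $Ct$. Each step has conditional mean cost at most $m_0$. From $t>t_1$, one step suffices.

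For the slowed version, $V=1+t^{2/q}$ is increasing and concave in $t$. Hence $V(t+1)-V(t)\le V'(t)\le V(t)-V(t-1)$. For $t_0<t\le t_1$, this gives

$$RV-V\le\tfrac\lambda3e^{-L_0/2}V'(t)\big[(t+1)e^{-\Delta_0/2}-te^{\Delta_0/2}\big]\le-c\lambda V.$$

The last step uses $1+1/t_0\le e^{\Delta_0/2}$ and $tV'(t)\ge V/q$.

On $\mathcal C$, both $V$ and its increments are bounded, and a move has probability $O(\lambda)$. For $t>t_1$, we have $RV=1\le V/2$. The three cases together give (1). □

*Proof of Theorem 2(b).* Let $j=\lfloor m/m_0\rfloor$. Combine $j$ steps of the slowed sampler with $t_1=j/\lambda$ into a single step. Its batch scale is $jm_0\le m$, and the same irreducibility argument gives a unique invariant law. For small $\lambda$, its bias is at most $Ce^{-cj/\lambda}\le e^{-c'm/\lambda}$, and

$$R^jV\le(1-c\lambda/j)^jV+C\lambda\le(1-c\lambda/2)V+C\lambda.\qquad\square$$

*Proof of the upper bound in Theorem 3.* Apply Lemma 4 with $t_1=C\log(1/\varepsilon)$ and $C$ large. When $\varepsilon=0$, take $t_1=\infty$. □

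### A.5 THE EXACT RECOVERY COST

Let $\|x\|$ be large. Put $L=G(2+\|x\|)^q$ and $Y(z)=u(x,z)$, and let $B$ be the unit ball centered at $x$. Then $|Y|\le L$, and $\mathbb E_\nu Y\ge2bL$ for a constant $b>0$. Pinsker's inequality gives

$$\mathbb E_{\nu'}Y\le bL\quad\Longrightarrow\quad\mathrm{KL}(\nu\|\nu')\ge\kappa:=b^2/2. \tag{16}$$

Thus $T^*(x)\le L/\kappa$. Under A3, the law $\nu'$ from the proof of Lemma 3 also gives $T^*(x)\ge cL$.

*Proof of the lower bound in Theorem 4.* We may assume $\mathbb EN_{\mathcal C}\le L/\kappa$, since otherwise $\mathbb EN_{\mathcal C}\ge T^*(x)$. For $n=\lceil L^2\rceil$, Markov's inequality gives $\mathbb P(N_{\mathcal C}\le n)\ge1-1/(\kappa L)$.

With $A=\mathcal C$, A1 gives $\Gamma\ge-U_{\nu'}(x)-C\|x\|^{q-1}$ and $|\Gamma|\le2L$ for every $\nu'$. By (13),

$$\mathrm{KL}(\nu\|\nu')\,\mathbb EN_{\mathcal C}\ge-U_{\nu'}(x)-C\|x\|^{q-1}.$$

For laws with $U_{\nu'}(x)<0$ and finite divergence, divide by the divergence and use (16). Taking the supremum gives $\mathbb EN_{\mathcal C}\ge T^*(x)-C\|x\|^{q-1}$. □

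*Proof of the upper bound in Theorem 4.* Fix $\eta\in(0,1]$ and set $\bar n=T^*(x)+\eta L$.

**Step 1: duality.** For every $\nu'$,

$$\mathbb E_{\nu'}Y+\bar n\,\mathrm{KL}(\nu\|\nu')\ge c_\eta L,\qquad c_\eta=\min\{b,\eta\kappa\}. \tag{17}$$

This is immediate if $\mathbb E_{\nu'}Y>bL$. Otherwise it follows from (16) and from $\mathbb E_{\nu'}Y+T^*(x)\mathrm{KL}(\nu\|\nu')\ge0$.

Let $\ell=-\inf_zY(z)$. Let $w$ be the smallest number at least $\ell+1$ for which

$$\phi:=\mathbb E_\nu\frac{\bar n}{w+Y}\le1.$$

Then $w\le\ell+\max\{1,\bar n\}$, and either $\phi=1$ or $w=\ell+1$. Choose $z_0$ with $Y(z_0)\le1-\ell$, and define the probability law

$$\nu'=\frac{\bar n}{w+Y}\,\nu+(1-\phi)\delta_{z_0}.$$

In both cases $\mathbb E_{\nu'}(w+Y)\le\bar n+2$. Also, $\mathrm{KL}(\nu\|\nu')\le\mathbb E_\nu\log((w+Y)/\bar n)$. Substituting into (17) gives

$$\bar n-w+\bar n\,\mathbb E_\nu\log\frac{w+Y}{\bar n}\ge c_\eta L-2. \tag{18}$$

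**Step 2: an exact jump.** Pair each $y$ in the unit ball centered at the origin with $x+y\in B$. Put

$$Y_y(z)=u(x+y,z)-u(y,z),\qquad D_x=2G(2+\|x\|)^{q-1},\qquad w'=w+D_x.$$

By A1, $|Y_y-Y|\le D_x$, so $1\le w+Y\le w'+Y_y\le CL$. For a finite collection $\Xi$ of samples, define

$$\Lambda(\Xi)=e^{\bar n-w'}\prod_{z\in\Xi}\frac{w'+Y_y(z)}{\bar n}.$$

Under a data law $\zeta$, the jump kernel acts as follows.

- At $x+y$, draw a Poisson process $\Xi$ with intensity $\bar n\zeta$. Move to $y$ with probability $\min\{1,\Lambda(\Xi)/L\}$.
- At $y$, attempt a move with probability $1/L$. In that case, draw a Poisson process $\Xi'$ with intensity $(w'+Y_y)\zeta$, by thinning $\mathrm{Poisson}(w'+2L)$ samples. Move to $x+y$ with probability $\min\{1,L/\Lambda(\Xi')\}$.
- In all other cases, stay at the current state.

The density of the law of $\Xi'$ with respect to that of $\Xi$ is $e^{-\mathbb E_\zeta Y_y}\Lambda$. The probability of the outward move is therefore

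$$\frac{e^{-\mathbb E_\zeta Y_y}}L\,\mathbb E\big[\Lambda(\Xi)\min\{1,L/\Lambda(\Xi)\}\big]=e^{U_\zeta(y)-U_\zeta(x+y)}\,\mathbb E\min\{1,\Lambda(\Xi)/L\}.$$

This is detailed balance for $\pi_\zeta$, for every $\zeta\in\mathcal N$.

Let one step consist of the jump kernel followed by the ladder sampler with $t_1=\infty$. This sampler is exact and light. It has a unique invariant law by the argument of Lemma 4.

**Step 3: cost under $\nu$.** The mean of $\log\Lambda(\Xi)$ is

$$\bar n-w'+\bar n\,\mathbb E_\nu\log\frac{w'+Y_y}{\bar n}\ge c_\eta L-2-D_x,$$

by (18). Its variance is

$$\bar n\,\mathbb E_\nu\log^2\frac{w'+Y_y}{\bar n}=O(L\log^2L).$$

Since $D_x=o(L)$, Chebyshev's inequality shows that the inward jump succeeds with probability $1-o(1)$, uniformly in $y$. After a successful jump, the ladder step stays in $\mathcal C$, because no edge meets the unit ball.

The expected number of jump attempts before reaching $\mathcal C$ is therefore $1+o(1)$, and each has conditional mean cost $\bar n$. If the first attempt succeeds, only one ladder step is taken. If it fails, the chain follows the ladder sampler until it reaches $\mathcal C$ or a later jump succeeds. By Lemma 4, these ladder steps cost $O(L)$ in expectation. Altogether,

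$$\mathbb EN_{\mathcal C}\le(1+o(1))\bar n+O(1)+o(1)\,O(L)=T^*(x)+\eta L+o(L).$$

Since $\eta$ is arbitrary, the upper bound follows. □

### A.6 EXACT RECOVERY AT BOUNDED EXPECTED COST

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval, and let $f:I\to(0,1)$ be real analytic. There is an algorithm that produces a coin of probability $f(p)$ from independent coins of unknown probability $p\in I$. It uses more than $n$ coins with probability at most $Ce^{-cn}$, uniformly over $I$.

*Proof of Theorem 5.* Use the edges of Section A.4 with $t_1=\infty$. For an edge with increment $\Delta\in[\Delta_0,L_0]$, draw its estimator $Y$ and toss a coin with probability $1/2+Y/(4L_0)$. The resulting coin has probability

$$p=\frac12+\frac{\Delta}{4L_0}\in I:=\Big[\frac12+\frac{\Delta_0}{4L_0},\ \frac34\Big].$$

The function $f(p)=\exp(\Delta_0/2-4L_0(p-1/2))$ is analytic and maps $I$ into $(0,1)$. The factory therefore supplies an *edge coin* of probability $e^{-(\Delta-\Delta_0/2)}$, whose cost has a uniform exponential tail.

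Every state outside $\mathcal C$ has a unique representation $(t+j,v)$ with $t\in(t_0-1,t_0]$ and an integer $j\ge1$. Call $(t,v)$ its base, and put $r=1-e^{-\Delta_0/2}$. Define a reset kernel as follows.

- From outside $\mathcal C$, move to the base with probability $r$.
- From a base $(t,v)$, draw $j\ge0$ with probability $re^{-j\Delta_0/2}$. Toss the coins of the first $j$ edges above the base, and move to $(t+j,v)$ if all succeed.
- In all other cases, stay at the current state.

The probability of moving from $(t,v)$ to $(t+j,v)$ is $re^{\bar U(t,v)-\bar U(t+j,v)}$. The reverse move has probability $r$, so detailed balance holds.

Let one step consist of the ladder sampler followed by the reset kernel. This sampler is exact. From every state it lands in $\mathcal C$ with probability at least $r$. From $\mathcal C$, its kernel dominates a multiple of the uniform law on $\mathcal C$. Its invariant law is therefore unique.

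Choose $s>0$ so small that the cost $K'$ of every edge coin satisfies $\mathbb Ee^{sK'}\le e^{\Delta_0/4}$. The corresponding exponential moment of the reset cost is at most

$$\sum_{j\ge0}re^{-j\Delta_0/2}e^{j\Delta_0/4}<\infty.$$

Together with the ladder's batch bound, this gives $\mathbb P(K>k)\le Ce^{-ck}$ uniformly. Each step thus has bounded conditional mean cost, and the expected number of steps to $\mathcal C$ is at most $1/r$. Hence $\mathbb EN_{\mathcal C}\le C$. □
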